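\documentclass[letterpaper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tabularx}
\usepackage{booktabs}

\newcommand{\p}{\mathrm{P}}
\newcommand{\cale}{\ensuremath{\mathcal{E}}}
\newtheorem{theorem}{Theorem}[section]
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\nolinebreak\hfill$\Box$\par\bigskip}

\newcommand{\EP}[3]{
\begin{center}
{\small
\begin{tabularx}{0.98\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}} \\
\midrule
{\bf Given:} & #2 \\[1mm]
{\bf Quest.:} & #3 \\
\bottomrule
\end{tabularx}
}
\end{center}
}

\begin{document}

\title{A Simpler Proof for Five Polynomial-Time Cases of\\
Electoral Control by Equipartition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ``control by equipartition,'' a chair splits the voters or the
candidates into two parts whose sizes differ by at most one, hoping to
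make a favored candidate the sole winner of the resulting two-round
election. A theorem of Erd\'{e}lyi, Hemaspaandra, and Hemaspaandra
places five such problems in P: equipartition of voters for plurality
when first-round ties eliminate, and runoff equipartition of
candidates for Condorcet and for approval, whether ties eliminate or
promote.

Their proof for plurality alone uses three procedures, one for each
form a successful partition can take. Each distributes votes greedily
and then restores the balance.

In this paper, we prove the whole theorem in about a page. In one of
the five problems the partition is irrelevant. The other four are
solved by a single dynamic program that tallies the first round one
candidate at a time, with no analysis of successful partitions. When
ties eliminate, the same program also solves these problems for any
fixed number of parts, with any prescribed sizes.
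\end{abstract}

\section{Introduction, Motivation, and Discussion}\label{s:intro}

Many elections are held in two rounds, and whoever arranges the first
round may be able to decide who wins the second. Bartholdi, Tovey, and
Trick~\cite{btt} began the computational study of such control by
partition. Hemaspaandra, Hemaspaandra, and Rothe~\cite{hhr}
distinguished two treatments of first-round ties, in which the tied
winners are all eliminated (TE) or are all promoted (TP).

Those models let the two parts have any sizes, although real districts
usually must be balanced. Erd\'{e}lyi, Hemaspaandra, and
Hemaspaandra~\cite{ehh} therefore introduced equipartition. Their main
algorithmic result, Theorem~4.1 of their paper, says that five
polynomial-time partition problems for plurality, Condorcet, and
approval elections stay in P when the parts must be
balanced.\footnote{All theorem numbers from, and comparisons with,
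\cite{ehh} refer to its October 2014 arXiv version.}

The only earlier proof known to us is the one in~\cite{ehh}, which
treats plurality. (The four other cases are stated there without
proof.) It lets the favored candidate $p$ win the first part and
distinguishes three acceptable outcomes in the second: the unique
winner is someone $p$ defeats, $p$ is a winner, or two others tie for
the win. For each outcome it gives a procedure that fixes the scores
of the key candidates, pushes the remaining votes toward one part, and
then moves votes back while protecting that outcome.

Our proof starts from a different question: how much must a teller
remember while counting the first round? Suppose the plurality votes
are counted one candidate at a time. The teller needs the difference
between the sizes of the parts and, for each part, a current leader,
that leader's score, and whether the lead is shared. This record has
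only polynomially many possible values. So we can follow all
partitions at once, by keeping the set of records that can occur, and
at the end see whether any record is balanced and good for~$p$.
Approval works in the same way. Condorcet elections have no scores,
but they too fit once we guess each part's final leader in advance,
and we write the proof in that form so that it covers all three
systems together.

The ingredients are standard. Dynamic programming over the candidates
was used for plurality control by Wojtas et al.~\cite{wmmf}, who count
the successful ways of adding voters after fixing $p$'s score. Finding
the only possible Condorcet winner by a knockout scan, and then
checking that candidate, is folklore; see~\cite{brs,pro} for the exact
number of comparisons needed to find a Condorcet winner. Our
contribution is the observation that these two devices can replace all
of the partition-specific reasoning. Among related later papers,
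Maushagen and Rothe~\cite{mr} classify partition control for veto
elections, and Stoica et al.~\cite{scdg} solve a different plurality
districting problem, with size bounds and a fixed number of districts,
by guessing winners, runners-up, and scores and then computing a flow.

We proceed as follows. Section~\ref{s:meaning} says in what sense the
proof is simpler, and Section~\ref{s:defs} fixes definitions.
Section~\ref{s:equi} proves the theorem, Section~\ref{s:multi} extends
the argument to a fixed number of parts, and
Section~\ref{s:conclusions} concludes.

\section{Meaning of Simplifying the Proof}\label{s:meaning}

Two obstacles are singled out in~\cite{ehh}. One cannot assume that
all votes for $p$ lie in the same part, and one must find a safe way
to balance the leftover votes. Neither arises here. We try every split
of every candidate's votes, and balance is a test on one counter.
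There is no classification of outcomes and no greedy step to justify.
Indeed, $p$ plays no role in our dynamic program until the final test.

The gain is in the argument, and we make no claim of a faster
algorithm. The proof is self-contained, and uses no result
of~\cite{ehh} or of any other paper.

\section{Definitions}\label{s:defs}

An election $(C,V)$ has a set $C$ of $m$ candidates and a collection
$V$ of $n$ votes. As in~\cite{ehh}, the votes are unweighted and are
listed individually in the input. In approval elections a vote is a
0/1-vector over $C$, and a candidate's score is the number of 1s it
receives. In plurality elections a vote is a linear order on $C$, and
a candidate's score is the number of votes that rank it first. In both
systems the candidates of highest score win. In Condorcet elections a
vote is a linear order, and $c$ wins if, for each other candidate $d$,
more than half of the votes rank $c$ above~$d$.

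When only some of the candidates run, the votes are restricted to
them. An election with no candidates has no winners.

\section{Equipartition}\label{s:equi}

We first recall the problems of~\cite{ehh}. An \emph{equipartition} is
a partition into two parts whose sizes differ by at most one. Each
part holds a subelection. Under TP a part \emph{promotes} all of its
winners. Under TE it promotes its winner if there is exactly one, and
otherwise promotes nobody. With $F$ the set of promoted candidates,
the \emph{runoff} is the election $(F,V)$. Both rounds use the same
election system~$\cale$.

\EP{$\cale$-CCREPC (Control by Runoff Equipartition of Candidates)}
{An election $(C,V)$ and a candidate $p\in C$.}
{Does some equipartition $(C_1,C_2)$ of $C$, with subelections
$(C_1,V)$ and $(C_2,V)$, make $p$ the only winner of the runoff?}

\EP{$\cale$-CCEPV (Control by Equipartition of Voters)}
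{An election $(C,V)$ and a candidate $p\in C$.}
{Does some equipartition $(V_1,V_2)$ of $V$, with subelections
$(C,V_1)$ and $(C,V_2)$, make $p$ the only winner of the runoff?}

A suffix TE or TP names the rule for ties. The following is
Theorem~4.1 of~\cite{ehh}.

\begin{theorem}\label{t:equi}
These five problems are in $\p$: \textup{Plurality-CCEPV-TE},
\textup{Condorcet-CCREPC-TE}, \textup{Condorcet-CCREPC-TP},
\textup{approval-CCREPC-TE}, and \textup{approval-CCREPC-TP}.
\end{theorem}

In short, a partition amounts to one free choice per candidate, and
the effect of the choices made so far fits in a small record.

\medskip

\begin{proofs}
Approval scores do not depend on who else is running. So under TP the
approval winners of $(C,V)$ are promoted by every candidate partition
and are exactly the winners of the runoff (as is known
from~\cite{hhr}), and we just test whether $p$ is the only one. A
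Condorcet election has at most one winner, so there TP and TE
coincide. This leaves the three TE problems, which we solve together.

\smallskip\noindent\emph{Choices.}
We describe a partition by making one \emph{choice} for each
candidate~$c$. A choice gives $c$ an \emph{entry} in one or both
parts, and contributes to the difference $\Delta$ between the sizes of
parts 1 and~2.
\begin{itemize}
\item For plurality, let $s(c)$ votes rank $c$ first. We choose the
number $x\in\{0,\dots,s(c)\}$ of them that go to part~1. The entries
are $(c,x)$ in part~1 and $(c,s(c)-x)$ in part~2, and the contribution
is $2x-s(c)$. An entry \emph{beats} another if its number is larger.
\item For approval and Condorcet, we choose the part that
contains~$c$. The entry is $c$ itself, in that part, and the
contribution is $+1$ for part~1 and $-1$ for part~2. Here $c$
\emph{beats} $d$ if, respectively, $c$ has the higher score or more
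than half of the votes rank $c$ above~$d$.
\end{itemize}
Every partition gives a sequence of choices, and every sequence of
choices comes from a partition. No two entries beat each other, and a
part promotes $c$ exactly if $c$ has an entry there that beats all the
other entries there.

\smallskip\noindent\emph{Leaders.}
Make the choices in a fixed order $c_1,\dots,c_m$. In each part keep a
\emph{leader}, initially a symbol $\bot$ that beats nothing. A new
entry becomes the leader unless the current leader beats it. An entry
other than the final leader was either beaten on arrival or displaced
by an entry that it did not beat. So \emph{only the final leader's
candidate can be promoted.}

\smallskip\noindent\emph{Records.}
Fix guesses $q_1,q_2$ for the final leaders, each a possible entry
or~$\bot$. The \emph{record} of a sequence of choices for
$c_1,\dots,c_i$ is
\[
(\Delta,\ \ell_1,\ \ell_2,\ b_1,\ b_2),
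\]
where $\Delta$ is the size difference so far, $\ell_j$ is the leader
of part~$j$, and the bit $b_j$ says whether $q_j$ beats every entry so
far in part~$j$ other than $q_j$ itself. A record and the next choice
determine the next record: add the choice's contribution to $\Delta$
and, if it puts an entry $e$ in part~$j$, set
\[
\begin{array}{ll}
\ell_j := e & \text{unless $\ell_j$ beats $e$},\\
b_j := 0 & \text{unless $q_j$ beats $e$ or $q_j=e$}.
\end{array}
\]
So we can compute the set $R_i$ of all records of choices for
$c_1,\dots,c_i$, by starting from $R_0=\{(0,\bot,\bot,1,1)\}$ and
applying each choice for $c_i$ to each member of~$R_{i-1}$.

Call a record in $R_m$ \emph{confirmed} if
$(\ell_1,\ell_2)=(q_1,q_2)$. Since only final leaders can be promoted,
a partition with a confirmed record promotes exactly the candidates of
those $q_j\neq\bot$ that have $b_j=1$. Thus a confirmed record tells
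us both $\Delta$ and~$F$. Moreover, every partition has a confirmed
record for some pair of guesses, namely its own final leaders. We
therefore try all pairs, and accept exactly if some confirmed record
has $|\Delta|\leq 1$ and has $p$ as the only winner of $(F,V)$.

Let $N=m+n$. There are at most $N$ possible entries, and always
$|\Delta|\leq N$. So there are $O(N^2)$ pairs of guesses and $O(N^3)$
possible records, and the candidates have at most $2N$ choices in
total. The algorithm makes $O(N^6)$ updates and runoff tests, each in
polynomial time.
\end{proofs}

As an illustration, take the example that~\cite{ehh} uses to show that
the votes for $p$ may have to be split. Candidates $p$, $a$, and $b$
have plurality scores 5, 6, and~3. With guesses $q_1=(p,4)$ and
$q_2=(b,3)$, the choices $x=4,3,0$ give in turn the records
\[
(3,(p,4),(p,1),1,1),\quad (3,(p,4),(a,3),1,0),\quad
(0,(p,4),(b,3),1,0).
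\]
The last is confirmed, with $\Delta=0$ and $F=\{p\}$, so we accept.

The guesses are needed only for Condorcet. For plurality and approval
the leader always has a highest score so far, and we may instead let
$b_j$ say whether the \emph{current} leader beats all other entries so
far in its part. This bit is unchanged while the leader stays. When a
new entry takes over, the bit becomes 1 if the old leader is $\bot$ or
is beaten by the new one, and 0 otherwise. That is the teller's record
from the introduction, and it needs only $O(N^4)$ updates.

\section{Multipartition}\label{s:multi}

The following problem, defined for each fixed $k\geq 2$, is also
from~\cite{ehh}.

\EP{$\cale$-CCP${}_k$V (Control by $k$-partition of Voters)}
{An election $(C,V)$ and a candidate $p\in C$.}
{Does some partition $(V_1,\dots,V_k)$ of $V$, with subelections
$(C,V_1),\dots,(C,V_k)$, make $p$ the only winner of the runoff?}

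Theorem~5.1 of~\cite{ehh} states that Plurality-CCP$_k$V-TE is in P,
and a separate argument is sketched there. Our proof gives this with
no new idea, since it finds every possible result of the first round.

\begin{theorem}\label{t:multi}
Fix $k\geq 2$ and the rule \textup{TE}. For plurality with partition
of voters, and for Condorcet and approval with runoff partition of
candidates, one can list in polynomial time all tuples
$(n_1,\dots,n_k,F)$ such that some partition into $k$ parts, of sizes
$n_1,\dots,n_k\geq 0$, promotes exactly the candidates in~$F$.
\end{theorem}

\begin{proofs}
Run the algorithm of Theorem~\ref{t:equi} with a guess, a leader, and
a bit for each of the $k$ parts, and with the $k$ sizes in place
of~$\Delta$. For plurality, a choice for $c$ is now a tuple
$(x_1,\dots,x_k)$ of nonnegative integers with sum $s(c)$. It puts the
entry $(c,x_j)$ in part~$j$ and adds $x_j$ to that part's size. For
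Condorcet and approval, a choice puts $c$ in one part and adds 1 to
that part's size. Leaders and bits are updated as before, so the
confirmed records give exactly the required tuples. There are at most
$(N+1)^k$ tuples of guesses, $2^k(N+1)^{2k}$ possible records, and
$(N+1)^k$ choices per candidate.
\end{proofs}

To decide Plurality-CCP$_k$V-TE, we evaluate the runoff for each
listed~$F$. In each of the three settings of Theorem~\ref{t:multi}, we
may first discard the tuples whose sizes are not within one of each
other, or are not the sizes prescribed in the input. This handles, for
these settings, the combination of equipartition and multipartition;
such combinations were suggested for study in~\cite{ehh}. Changing the
test on the runoff likewise handles the goals of making $p$ one of the
winners and of keeping $p$ from winning.

\section{Conclusions and Open Directions}\label{s:conclusions}

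We proved all five cases of the polynomial-time equipartition theorem
of Erd\'{e}lyi, Hemaspaandra, and Hemaspaandra, four of them by one
dynamic program, and obtained their multipartition theorem from the
same program.

The program relies on two facts: the choices for different candidates
are independent, and a part promotes a candidate exactly when its
entry beats all the others. Inseparable groups of voters destroy the
first fact, and promoting tied plurality winners destroys the second.
This agrees with the NP-completeness of plurality control by partition
of voter groups under TE~\cite{ehh} and by partition of voters under
TP~\cite{hhr}. The degree of our polynomial grows with $k$, so the
method does not address the case where $k$ is part of the input. It
would be interesting to know which other election systems have a first
round that can be tallied with a record of polynomially many values.

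\end{document}
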